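\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill$\Box$\par\medskip}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\W}{\mathcal{W}}
\newcommand{\PW}{{\rm Pr}_{\W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\QQ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{{\rm e}}
\newcommand{\nt}{{n_\theta}}

\title{Randomized Design without Robust Feasibility:\\
Dimension-Free Oracle Complexity of\\ Convex Constraints with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
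In this paper, we study the effort needed to satisfy an uncertain convex constraint with probability $1-\eta$ when a robustly feasible design need not exist. The constraint is accessed through a separation oracle. The design set is convex with diameter at most $D$, and some ball of radius $r$ centered in it is feasible except with probability $\mu<\eta$. With $\kappa=D/r$, we show that the dimension-free oracle complexity is
\[
\left(\frac{\eta^2}{\eta^2-\mu^2}\right)^{\Theta(\kappa^2)},
\]
up to factors polynomial in $\kappa$ and $1/(\eta-\mu)$. The first contribution is a sequential algorithm attaining this bound. It combines probabilistic validation with a stochastic gradient iteration that discards constraints by a gambler's ruin rule. For $\mu\le\eta/2$ its exponent is of order $(\kappa\mu/\eta)^2$, against $\kappa^2\mu/\eta$ in the known bound for restarting the classical iteration. The second contribution is a matching lower bound for all randomized methods, valid for $\kappa\ge256$ and $\eta\le1/2$ in sufficiently high dimension. For $\ell_q$ norms, $2\le q<\infty$, and $\mu\le\eta/16$, we determine the exponent up to a factor of order $\ln(\eta/\mu)$. As a special case, the algorithm removes the logarithmic factors from the known exponent for proper agnostic learning of halfspaces with a margin and a large approximation ratio.
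\end{abstract}

\section{Introduction}

Sequential randomized algorithms handle an uncertain convex constraint one sample at a time. The stochastic gradient methods of \cite{CP01,PT01} draw a realization of the uncertainty and correct the design if that realization is violated. Suppose that the design set has diameter $D$ and that a ball of radius $r$ is feasible for all realizations. Then at most $\kappa^2=(D/r)^2$ corrections occur, whatever the number of decision variables, and a validation test turns the iteration into an algorithm with probabilistic guarantees \cite{Oishi07}.

Such a ball often fails to exist. An arbitrarily unlikely set of realizations can make the robust feasible set empty, although designs with a small probability of violation remain available. Alamo, Tempo, Luque and Ramirez \cite{ATLR15} addressed this case. They showed that a validation test allowing no violation may keep rejecting good designs, and they introduced Sequential Probabilistic Validation (SPV) algorithms, which tolerate some violations. Their termination result \cite[Property 3]{ATLR15} assumes that a sufficiently accurate candidate is supplied with some probability $p>0$ at each iteration. It does not say how to generate such candidates, or how large $p$ can be. Since about $1/p$ iterations are needed, these questions decide whether design without robust feasibility is tractable.

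Suppose then that the ball is feasible except with probability $\mu$, and that we seek a design with probability of violation at most $\eta>\mu$. Two general guarantees are available. Minimizing a convex surrogate of the violation, as in \cite{CP01,NS06}, takes polynomial time and reaches $\eta$ of order $\kappa\mu$. Alternatively, one may restart the stochastic gradient method until a run makes no correction on an exceptional realization. This idea goes back to \cite{KL93} and was applied to mistake-bounded methods in \cite{DKM20}. For $\mu\le\eta/2$ it takes $\exp(O(\kappa^2\mu/\eta))$ runs, which is still exponential in $\kappa$ at the point where the surrogate starts to work.

For linear classification, the range between these two guarantees has been studied in \cite{LS11,BS12}, where the output need not be a linear classifier, and in \cite{DKM19}, where it must be. These works rely on the linearity of the constraints. For convex constraints, sampling and discarding \cite{CG11} provides statistical guarantees but leaves open the cost of selecting the discarded samples. Refined surrogates \cite{JX20,CJ26} and local methods \cite{WJKB23} are also available. To our knowledge, none of these works determines the effort needed for given $\kappa$, $\mu$ and $\eta$.

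The first contribution of this paper is a candidate generator for arbitrary convex constraints. It makes polynomially many oracle calls and, for $\mu\le\eta/16$, succeeds with probability at least $\frac{1}{100}\exp(-64(\kappa\mu/\eta)^2)$ in every dimension. Each realization has a capital, which changes by a Gaussian amount whenever the realization is violated. A realization whose capital runs out is ignored from then on. Two earlier ideas are related: a random direction is occasionally well correlated with the unknown solution \cite{LS11}, and a boosting algorithm may give up on some of its examples \cite{Freund01}. In our analysis, a change of measure makes the total gain in capital proportional to the regret of the gradient iteration. This bounds the harm done by the exceptional realizations, even though their separating hyperplanes change along the run.

The second contribution is a lower bound for all randomized methods in the oracle model. For $\kappa\ge256$, $\eta\le1/2$ and high dimension, it matches the upper bound up to an absolute constant in the exponent, for every $\mu\in(0,\eta)$. Thus the complexity is determined in the black-box sense of \cite{NY83}. In particular, for fixed $\eta\le1/2$ and $\mu\le\eta/2$, polynomially many calls in $\kappa$ suffice if and only if $\eta/\mu$ is at least of order $\kappa/\sqrt{\ln\kappa}$.

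Section \ref{sec:problem} formulates the problem. The generator is analyzed in Section \ref{sec:generator} and combined with validation in Section \ref{sec:spv}. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:norms} treats other norms. Section \ref{sec:comparison} compares the results with earlier schemes. Conclusions and an appendix with two auxiliary properties close the paper.

\section{Problem statement}\label{sec:problem}

Let $\PW$ be a probability measure on the uncertainty set $\W$, from which independent samples can be drawn. Except in Section \ref{sec:norms}, norms and balls are Euclidean. The design set $\Theta\subset\R^{\nt}$ is known, nonempty, closed and convex, and has diameter at most $D$. The projection onto $\Theta$ is denoted by $\Pi$.

The designs that meet the specifications for $w\in\W$ form a set $C(w)\subset\R^{\nt}$. We put $g(\theta,w)=0$ if $\theta\in C(w)$ and $g(\theta,w)=1$ otherwise. The probability of violation is
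\[
E(\theta):=\PW\{g(\theta,w)=1\}.
\]

\begin{assumption}\label{ass:convex}{\rm[convexity and oracle]}
Each $C(w)$ is closed and convex. An oracle evaluates a measurable map $u(\theta,w)$, which is zero if $\theta\in C(w)$ and is otherwise a unit vector such that $u(\theta,w)^\top(\theta-x)\ge0$ for all $x\in C(w)$.
\end{assumption}

For a constraint $f(\theta,w)\le0$ with $f$ convex in $\theta$, a normalized subgradient provides $u$. Uncertain linear matrix inequalities are an example.

\begin{assumption}\label{ass:margin}{\rm[margin]}
There are $\theta^*\in\Theta$ and a measurable set $\W_0\subset\W$ with $\PW(\W_0)\le\mu$ such that, for every $w\notin\W_0$, the ball with center $\theta^*$ and radius $r>0$ is contained in $C(w)$.
\end{assumption}

We call the elements of $\W_0$ {\it exceptional} and all other realizations {\it regular}. The numbers $D$, $r$ and $\mu$ are known, while $\theta^*$ and $\W_0$ are not. Taking $x=\theta^*+ru(\theta,w)$ in Assumption \ref{ass:convex} gives
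\begin{equation}\label{eq:margin}
u(\theta,w)^\top(\theta-\theta^*)\ge r\,g(\theta,w)\quad\mbox{for every regular }w.
\end{equation}

Given $0<\mu<\eta<1$, the goal is to find $\hat\theta\in\Theta$ with $E(\hat\theta)\le\eta$. We write
\[
\kappa:=\frac Dr,\qquad \alpha:=\frac\mu\eta,\qquad h:=\ln\frac1{1-\alpha^2}=\ln\frac{\eta^2}{\eta^2-\mu^2},
\]
and assume $\kappa\ge1$, enlarging $D$ if necessary. Since $h/\alpha^2$ increases with $\alpha$, we have $h\ge\alpha^2$ always and $h\le2\alpha^2$ for $\alpha\le7/8$.

\begin{definition}{\rm[dimension-free oracle complexity]}
$L^*(\kappa,\mu,\eta)$ is the least integer $L$ with the following property. In every dimension, some randomized method making at most $L$ oracle calls returns, on every problem that satisfies Assumptions \ref{ass:convex} and \ref{ass:margin} with these parameters, a point $\hat\theta\in\Theta$ such that $E(\hat\theta)\le\eta$ with probability at least $1/2$.
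\end{definition}

\section{Stochastic gradient with random discarding}\label{sec:generator}

In this section, we construct the candidate generator. Its horizon and initial capital are
\[
T:=\left\lceil\frac{64\kappa^2}{\eta}\right\rceil,\qquad
b:=\begin{cases}\sqrt T&\mbox{if }\alpha\le1/16,\\ +\infty&\mbox{otherwise.}\end{cases}
\]
\begin{enumerate}
\item Choose any $\theta_0\in\Theta$, and let $z_0(w)=b$ for all $w\in\W$.
\item For $t=0,\ldots,T-1$, draw independently a sample $w_t$ from $\PW$ and a standard Gaussian vector $\xi_t\in\R^{\nt}$. Define
\begin{align*}
s_t(w)&=\begin{cases}u(\theta_t,w)&\mbox{if }z_t(w)>0,\\0&\mbox{otherwise,}\end{cases}\\
z_{t+1}(w)&=z_t(w)+s_t(w)^\top\xi_t,\\
\theta_{t+1}&=\Pi\big(\theta_t-r\,s_t(w_t)\big).
\end{align*}
\item Draw $\tau$ uniformly from $\{0,\ldots,T-1\}$ and return $\theta_\tau$.
\end{enumerate}

We call $z_t(w)$ the {\it capital} of $w$. Once it is nonpositive it stays constant, and $w$ causes no further correction. The functions $z_t$ are never stored. Step $t$ only needs $s_t(w_t)$, which is computed from $\xi_0,\ldots,\xi_{t-1}$ by calling the oracle at $(\theta_0,w_t),\ldots,(\theta_t,w_t)$. A run therefore uses $T$ samples and at most $T^2$ oracle calls. For $b=+\infty$ nothing is discarded, and we recover the classical iteration.

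Let $\PP$ denote the law of a run and let $\Delta_t:=\theta_t-\theta^*$, so that $\|\Delta_t\|\le D$. By the {\it past} at step $t$ we mean $(w_j,\xi_j)_{j<t}$. It determines $\theta_t$ and the functions $z_t$ and $s_t$. Since $\Pi$ is nonexpansive,
\begin{equation}\label{eq:step}
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2r\,s_t(w_t)^\top\Delta_t+r^2\|s_t(w_t)\|^2.
\end{equation}

\subsection{Small values of $\mu/\eta$}

Suppose that $\alpha\le1/16$. We compare $\PP$ with an auxiliary law $\QQ$, which is used only in the analysis. Under $\QQ$, given the past, $\xi_t$ is Gaussian with identity covariance and mean $a\Delta_t$, where
\[
a:=\frac{8\alpha}{r\sqrt T}.
\]
The samples $w_t$ and the index $\tau$ are drawn as before. From $\sqrt T\ge8\kappa$ we obtain $b\ge8$ and $aD\le1/16$. The next lemma gives the price of this change of measure.

\begin{lemma}\label{lem:tilt}
Let $\alpha\le1/16$. Every event $A$ satisfies $\PP(A)\ge\QQ(A)^2\exp(-64\alpha^2\kappa^2)$.
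\end{lemma}

\begin{pf}
The density of $\QQ$ with respect to $\PP$ is
\[
Z=\prod_{t=0}^{T-1}\exp\left(a\Delta_t^\top\xi_t-\tfrac12a^2\|\Delta_t\|^2\right).
\]
Under $\PP$ and given the past, the square of factor $t$ has mean $\exp(a^2\|\Delta_t\|^2)\le\exp(a^2D^2)$. Hence $\mathbb{E}_\PP Z^2\le\exp(Ta^2D^2)=\exp(64\alpha^2\kappa^2)$. The Cauchy--Schwarz inequality gives $\QQ(A)^2\le\PP(A)\,\mathbb{E}_\PP Z^2$.
\end{pf}

For a fixed $w\in\W$, define
\[
N(w):=\EQ\sum_{t=0}^{T-1}\|s_t(w)\|^2,\qquad
G(w):=\EQ\sum_{t=0}^{T-1}s_t(w)^\top\Delta_t.
\]
Thus $N(w)$ is the expected number of iterates that violate $w$ before it is discarded, and $G(w)$ measures how much $w$ pushes the iterates towards $\theta^*$. The following lemma shows that no realization can push far in the wrong direction. It also shows that a regular realization is unlikely to be discarded unless it is violated often.

\begin{lemma}\label{lem:capital}
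Let Assumptions \ref{ass:convex} and \ref{ass:margin} hold, with $\alpha\le1/16$.
\begin{enumerate}
\item Every $w\in\W$ satisfies $G(w)\ge-(b+2)/a$.
\item Every regular $w$ satisfies $G(w)\ge rN(w)$ and $\QQ\{z_T(w)\le0\}\le N(w)/b^2$.
\end{enumerate}
\end{lemma}

\begin{pf}
We omit the argument $w$. Write
\begin{equation}\label{eq:decomp}
z_T=b+a\sum_{t=0}^{T-1}s_t^\top\Delta_t+X,\qquad X:=\sum_{t=0}^{T-1}s_t^\top(\xi_t-a\Delta_t).
\end{equation}
Under $\QQ$, the terms of $X$ are martingale differences with conditional variances $\|s_t\|^2$. Therefore $\EQ X=0$, $\EQ X^2=N$ and $\EQ z_T=b+aG$.

For (i), it remains to show that $\EQ z_T\ge-2$. Given a past with $z_t>0$ and $s_t\ne0$, we have $z_{t+1}=x-\zeta$, where $\zeta$ is standard Gaussian and $x=z_t+as_t^\top\Delta_t\ge-1/16$. By Property \ref{prop:overshoot} in the Appendix, the conditional mean of $\max\{-z_{t+1},0\}$ is at most twice the conditional probability that $z_{t+1}\le0$. If $z_t>0$ and $s_t=0$, both quantities vanish. The capital is frozen at its first nonpositive value, so
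\[
\EQ\max\{-z_T,0\}\le2\sum_{t=0}^{T-1}\QQ\{z_t>0\ge z_{t+1}\}\le2.
\]

For (ii), inequality (\ref{eq:margin}) gives $s_t^\top\Delta_t\ge r\|s_t\|^2$ for all $t$, and hence $G\ge rN$. It also shows that the sum in the first equality of (\ref{eq:decomp}) is nonnegative. Thus $z_T\le0$ implies $X\le-b$, and Chebyshev's inequality completes the proof.
\end{pf}

\begin{lemma}\label{lem:small}
Let Assumptions \ref{ass:convex} and \ref{ass:margin} hold, with $\alpha\le1/16$. Then
\[
\PP\left\{E(\theta_\tau)\le\tfrac{15}{16}\eta\right\}\ge\tfrac1{100}\exp(-64\alpha^2\kappa^2).
\]
\end{lemma}

\begin{pf}
Let $V$ be the integral of $N$ over the regular realizations. Under $\QQ$, the sample $w_t$ has law $\PW$ and is independent of the past. Summing (\ref{eq:step}) and taking expectations gives
\[
0\le D^2-2r\int G\,{\rm d}\PW+r^2\int N\,{\rm d}\PW.
\]
By Lemma \ref{lem:capital}, the first integral is at least $rV-\mu(b+2)/a$. The second is at most $V+\mu T$. Using $b+2\le\frac54\sqrt T$, we obtain
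\[
V\le\kappa^2+\mu T+\frac{2\mu(b+2)}{ar}
\le\left(\frac1{64}+\frac1{16}+\frac5{16}\right)\eta T=\frac{25}{64}\,\eta T.
\]
If $\theta_t$ violates $w$, then either $\|s_t(w)\|=1$ or $z_T(w)\le0$. We apply this to the regular realizations and count all exceptional ones as violated. Since $b^2=T$, Lemma \ref{lem:capital}(ii) yields
\[
\EQ E(\theta_\tau)\le\mu+\frac VT+\frac V{b^2}\le\frac{27}{32}\,\eta.
\]
By Markov's inequality, $\QQ\{E(\theta_\tau)\le\frac{15}{16}\eta\}\ge1/10$. The claim follows from Lemma \ref{lem:tilt}.
\end{pf}

\subsection{Arbitrary values of $\mu/\eta$}

When $\alpha$ is bounded away from zero, discarding is unnecessary. The next lemma is the restart argument of \cite{KL93,DKM20} in our setting, and we prove it for completeness.

\begin{lemma}\label{lem:large}
Let Assumptions \ref{ass:convex} and \ref{ass:margin} hold. For every $\alpha\in(0,1)$, the generator with $b=+\infty$ satisfies
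\[
\PP\left\{E(\theta_\tau)\le\frac{\eta+\mu}2\right\}\ge\frac1{2T}\left(\frac{1-\alpha}{1+\alpha}\right)^{\kappa^2}.
\]
\end{lemma}

\begin{pf}
Let $\eta_1=(\eta+\mu)/2$. Let $\sigma$ be the first $t<T$ with $E(\theta_t)\le\eta_1$, and put $\sigma=T$ if there is none. In this proof, $\QQ$ is obtained by modifying the law of $w_t$ at the steps $t<\sigma$: the mass of the violated exceptional realizations is moved proportionally onto the violated regular ones. The probability of a correction remains $E(\theta_t)$. The conditional density equals one if no correction occurs, and is otherwise at most $\eta_1/(\eta_1-\mu)=(1+\alpha)/(1-\alpha)$.

By (\ref{eq:margin}) and (\ref{eq:step}), under $\QQ$ each correction before $\sigma$ decreases $\|\Delta_t\|^2$ by at least $r^2$. So there are at most $\kappa^2$ such corrections. This has two consequences. First, ${\rm d}\QQ/{\rm d}\PP\le((1+\alpha)/(1-\alpha))^{\kappa^2}$. Second, $\eta_1\EQ\sigma\le\kappa^2$, so that $\EQ\sigma\le T/32$ and $\QQ\{\sigma<T\}\ge1/2$. Finally, given $\sigma<T$, we have $\tau=\sigma$ with probability $1/T$.
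\end{pf}

We now state the main result of this section.

\begin{theorem}\label{thm:generator}
Let Assumptions \ref{ass:convex} and \ref{ass:margin} hold, with $0<\mu<\eta<1$. In every dimension, the generator makes at most $T^2$ oracle calls and returns a point with $E(\theta_\tau)\le\eta-(\eta-\mu)/16$ with probability at least
\[
p:=\frac1{2T}\exp(-64\kappa^2h).
\]
\end{theorem}

\begin{pf}
The stated level exceeds both $\frac{15}{16}\eta$ and $(\eta+\mu)/2$. If $\alpha\le1/16$, apply Lemma \ref{lem:small}, noting that $\alpha^2\le h$ and $2T\ge100$. If $\alpha>1/16$, apply Lemma \ref{lem:large} together with
\[
\ln\frac{1+\alpha}{1-\alpha}=\frac2\alpha\sum_{j\ge1}\frac{\alpha^{2j}}{2j-1}
\le\frac2\alpha\sum_{j\ge1}\frac{\alpha^{2j}}j=\frac{2h}\alpha\le32h.
\]
\end{pf}

\section{A sequential algorithm with probabilistic validation}\label{sec:spv}

We now insert the generator into the SPV scheme of \cite{ATLR15}. Fix a confidence parameter $\delta\in(0,1)$ and put $\epsilon=(\eta-\mu)/32$. Iteration $k=1,2,\ldots$ has three steps.
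\begin{enumerate}
\item Obtain $\hat\theta_k$ from an independent run of the generator.
\item Draw $M_k$ new samples, where
\[
M_k=\left\lceil\frac{2\eta}{\epsilon^2}\ln\frac{2k(k+1)}\delta\right\rceil.
\]
\item If $\hat\theta_k$ violates at most $m_k=\lfloor(\eta-\epsilon)M_k\rfloor$ of them, return $\hat\theta_k$ and stop.
\end{enumerate}

\begin{theorem}\label{thm:spv}
Let Assumptions \ref{ass:convex} and \ref{ass:margin} hold, with $0<\mu<\eta<1$, and let $K=\lceil\frac2p\ln\frac2\delta\rceil$. With probability at least $1-\delta$, the algorithm stops within $K$ iterations and its output satisfies $E(\hat\theta)\le\eta$. These iterations use at most
\[
K(T^2+M_K)\le\left(\frac{\eta^2}{\eta^2-\mu^2}\right)^{64\kappa^2}{\rm poly}\left(\kappa,\frac1{\eta-\mu},\ln\frac2\delta\right)
\]
oracle calls, where the polynomial does not depend on $\nt$.
\end{theorem}

\begin{pf}
By Property \ref{prop:tail} and the monotonicity of binomial tails, a candidate with $E(\hat\theta_k)>\eta$ is accepted with probability at most $\exp(-\epsilon^2M_k/(2\eta))\le\delta/(2k(k+1))$. These bounds sum to $\delta/2$.

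If $E(\hat\theta_k)\le\eta-2\epsilon$, then Chebyshev's inequality bounds the probability of rejection by $\eta/(\epsilon^2M_k)<1/2$. By Theorem \ref{thm:generator}, each iteration therefore ends the algorithm with probability at least $p/2$. The probability of exceeding $K$ iterations is at most $\ee^{-pK/2}\le\delta/2$. The bound on the calls follows from the definitions and from $h\le\ln(1/(\eta-\mu))$.
\end{pf}

\begin{remark}
{\rm A known continuous convex cost $J$ can be included by replacing $\Theta$ with $\{\theta\in\Theta:J(\theta)\le j\}$. Assumption \ref{ass:margin} is preserved for $j\ge J(\theta^*)$, and the bound on false acceptance holds for every $j$. Bisection on $j$, with runs truncated at $K$ iterations and $\delta$ divided among them, thus gives $E(\hat\theta)\le\eta$ at a cost exceeding $J(\theta^*)$ by at most the bisection tolerance.}
\end{remark}

\section{A lower bound for all randomized methods}\label{sec:lower}

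In this section, we show that the order of the exponent $\kappa^2h$ cannot be improved. We allow the method more than our algorithm uses. It knows $\PW$ and may query any pair $(\theta,w)$. The constraint has the form $f(\theta,w)\le0$, with $f$ convex and $1$-Lipschitz in $\theta$, and the oracle returns both the value of $f$ and a unit subgradient. The proof hides a random subset from the oracle, a device familiar from submodular optimization \cite{SF11}.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge256$, $0<\mu<\eta\le1/2$ and $\nt\ge\kappa^2\ln\frac1{1-\alpha}$. Consider any randomized method that makes at most $L$ oracle calls. There is a problem satisfying Assumptions \ref{ass:convex} and \ref{ass:margin} on which the method returns $\hat\theta\in\Theta$ with $E(\hat\theta)\le\eta$ with probability at most
\[
2(L+1)\exp(-c_0\kappa^2h),\qquad c_0=2^{-26}.
\]
\end{theorem}

\begin{pf}
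{\it Parameters.} We distinguish case A, where $\alpha\le7/8$, from case B, where $\alpha>7/8$. Set
\[
\begin{array}{llll}
\mbox{case A:}&\rho=1/\lceil2/\alpha\rceil,&d=1,&\pi=2\eta;\\[3pt]
\mbox{case B:}&\rho=1/2,&d=\left\lfloor\log_4\frac1{2(1-\alpha)}\right\rfloor\ge1,&\pi=\eta/(1-8^{-d}).
\end{array}
\]
In both cases $\pi\le1$. In case A we have $\alpha/3\le\rho\le\alpha/2$ and $h\le2\alpha^2$. In case B we have $h\le\ln\frac1{1-\alpha}\le\ln2+(d+1)\ln4\le3.5d$. Thus, in both cases,
\begin{equation}\label{eq:h}
h\le18\rho^2d.
\end{equation}
Let $k=128\lfloor2^{-14}\kappa^2\rho^2d\rfloor$. If $k=0$, then (\ref{eq:h}) gives $c_0\kappa^2h<\ln2$ and there is nothing to prove. Otherwise
\begin{equation}\label{eq:k}
\frac{\kappa^2\rho^2d}{256}\le k\le\frac{\kappa^2\rho^2d}{128}.
\end{equation}
Put $n=k/\rho$, and put $s=n/2$ in case A and $s=n/256$ in case B. These are integers and $s\ge d$; in case B this follows from $s=\lfloor2^{-16}\kappa^2d\rfloor$ and $\kappa\ge256$. Moreover, $\rho d\le\ln\frac1{1-\alpha}$, so $n\le\nt$ by (\ref{eq:k}). We work in $\R^n$. Any further coordinates are fixed to zero in $\Theta$ and ignored by the constraints.

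\smallskip
{\it The problems.} Let
\[
\Theta=\Big\{\theta\in[0,1]^n:\sum_i\theta_i=k\Big\},\qquad r=\frac{\rho\sqrt d}8,\qquad D=\kappa r,
\]
where subscripts now denote coordinates. The diameter of $\Theta$ is at most $\sqrt{2k}\le D$. The uncertainty $w$ is the empty set with probability $1-\pi$. Otherwise it is a uniformly distributed $d$-element subset of $\{1,\ldots,n\}$. For such a subset $w$, and for each $s$-element subset $S$, define
\[
\psi_w(\theta)=\frac1{\sqrt d}\Big(\sum_{i\in w}\theta_i-\frac{\rho d}8\Big),\qquad
\varphi_S(\theta)=\frac1{\sqrt s}\Big(\frac{\rho s}2-\sum_{i\in S}\theta_i\Big).
\]
These affine functions have unit gradients. We put $\psi_\emptyset=-\infty$.

Let $Y$ be a $k$-element subset. We call $S$ {\it valid} for $Y$ if $|S\cap Y|\ge\frac34\rho s$. Valid sets exist, because the average of $|S\cap Y|$ over all $S$ is $\rho s$. Problem $Y$ and the {\it reference problem} have the constraint functions
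\[
f_Y(\theta,w)=\max\Big\{\psi_w(\theta),\max_{S\ {\rm valid}}\varphi_S(\theta)\Big\},\qquad
f_{\rm ref}(\theta,w)=\max\Big\{\psi_w(\theta),\max_S\varphi_S(\theta)\Big\}.
\]
We fix an order on all the affine functions. The oracle returns the value and the gradient of the first one that attains the maximum. Assumption \ref{ass:convex} then holds.

\smallskip
{\it Every problem $Y$ satisfies Assumption \ref{ass:margin}.} Let $\theta^*$ be the indicator vector of $Y$. For valid $S$ we have $\varphi_S(\theta^*)\le-\rho\sqrt s/4\le-r$. If $w\cap Y=\emptyset$, we also have $\psi_w(\theta^*)\le-r$. Hence we may take $\W_0=\{w:w\cap Y\ne\emptyset\}$.

In case A, $\PW(\W_0)=2\eta\rho\le\mu$. In case B we have $d\le n/4$, so a random $d$-element subset misses $Y$ with probability at least $4^{-d}$. Using $8^{-d}\le4^{-d}/2$, the inequality $1-x\le(1-x/2)^2$ and the definition of $d$, we obtain
\[
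\PW(\W_0)\le\eta\,\frac{1-4^{-d}}{1-8^{-d}}\le\eta\left(1-\frac{4^{-d}}2\right)\le\eta\alpha=\mu.
\]

{\it In the reference problem, $E(\theta)>\eta$ for all $\theta\in\Theta$.} Call an index $i$ {\it small} if $\theta_i\le\rho/4$. If there are at least $s$ small indices, then some $\varphi_S(\theta)$ is positive and $E(\theta)=1$.

Suppose that there are fewer than $s$. The coordinates are nonnegative, so for $w\ne\emptyset$ the inequality $\psi_w(\theta)\le0$ requires $w$ to contain at least $\lceil d/2\rceil$ small indices. Given $w\ne\emptyset$, the probability of this is less than $1/2$ in case A. In case B, a union bound shows that it is less than $2^d\,256^{-d/2}=8^{-d}$. In both cases, the choice of $\pi$ gives $E(\theta)>\eta$.

\smallskip
{\it The problems are hard to distinguish.} Let $S(\theta)$ be the first set that maximizes $\varphi_S(\theta)$ among all $S$. If $S(\theta)$ is valid for $Y$, then the oracles of problem $Y$ and of the reference problem agree at $(\theta,w)$ for every $w$.

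Run the method on the reference problem, for at most $L$ calls, and draw $Y$ uniformly and independently of this run. The queried points and the output form a list of at most $L+1$ points $\theta$. For each of them, $|S(\theta)\cap Y|$ is hypergeometric with mean $\rho s$. By Property \ref{prop:tail}, all these sets $S(\theta)$ are valid except with probability $(L+1)\ee^{-\rho s/32}$.

When they are all valid, the run on problem $Y$ with the same samples and random choices is identical to the reference run. Its output has the same probability of violation in both problems, so the method fails. Hence, for some fixed $Y$, the probability of success is at most $(L+1)\ee^{-\rho s/32}$. Finally, $\rho s\ge k/256$, and (\ref{eq:h}) and (\ref{eq:k}) give
\[
\frac{\rho s}{32}\ge2^{-21}\kappa^2\rho^2d\ge2^{-26}\kappa^2h.
\]
\end{pf}

The two bounds combine into the following characterization.

\begin{corollary}\label{cor:main}
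For $\kappa\ge256$ and $0<\mu<\eta\le1/2$,
\[
c_0\kappa^2h-\ln4\ \le\ \ln\big(L^*(\kappa,\mu,\eta)+1\big)\ \le\ 64\kappa^2h+O\left(\ln\frac\kappa{\eta-\mu}\right).
\]
In particular, fix $\eta\le1/2$ and let $\mu\le\eta/2$ depend on $\kappa$. Then $L^*$ is bounded by a polynomial in $\kappa$ if and only if $\mu/\eta=O(\sqrt{\ln\kappa}/\kappa)$.
\end{corollary}

\begin{pf}
Apply Theorem \ref{thm:lower}, and Theorem \ref{thm:spv} with $\delta=1/2$ and truncation at $K$ iterations. The last claim follows from $\alpha^2\le h\le2\alpha^2$.
\end{pf}

\section{Other norms}\label{sec:norms}

The exponent $(\alpha\kappa)^2$ is the classical bound on the number of corrections for a robustly feasible problem with the enlarged margin $r\eta/\mu$. We now show that this interpretation extends to other geometries, up to a logarithmic factor.

In this section, the ball in Assumption \ref{ass:margin} refers to an arbitrary norm, and the nonzero values of $u$ have dual norm one. Inequality (\ref{eq:margin}) remains true. The constant $D\ge r$ is now defined by the following assumption, and again $\kappa=D/r$.

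\begin{assumption}\label{ass:online}{\rm[online method]}
A deterministic method receives vectors $v_0,v_1,\ldots$ of dual norm at most one, and produces $x_j\in\Theta$ before receiving $v_j$. For some $q\in[2,\infty)$, it satisfies
\[
\sum_{j=0}^{m-1}v_j^\top(x_j-\theta)\le Dm^{1-1/q}\quad\mbox{for all }m\ge1\mbox{ and }\theta\in\Theta.
\]
\end{assumption}

Mirror descent provides such methods \cite{NY83,SST11}. For the $\ell_q$ norm, $D$ is at most a constant depending on $q$ times the diameter of $\Theta$. For positive semidefinite $n\times n$ matrices of unit trace with the trace norm, one has $q=2$ and $D=O(\sqrt{\ln n})$.

\begin{theorem}\label{thm:norms}
Let $\alpha\le1/16$.
\begin{enumerate}
\item Under Assumptions \ref{ass:convex}--\ref{ass:online}, there is a generator that makes $T'=\lceil8(4\kappa)^q/\eta\rceil$ oracle calls and returns a point with $E(\hat\theta)\le\eta/2$ with probability at least
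\[
\frac1{2T'}\exp\left(-2q\,(16\alpha\kappa)^q\ln\frac1\alpha\right).
\]
\item Let the norm be $\ell_q$ with $2\le q<\infty$, let $\eta\le1/2$, and let the dimension be sufficiently high. For every method making at most $L$ calls, there is a problem satisfying Assumptions \ref{ass:convex} and \ref{ass:margin}, with $\Theta$ of diameter at most $\kappa r$, on which the method attains $E(\hat\theta)\le\eta$ with probability at most $2(L+1)\exp(-(\alpha\kappa/24)^q/128)$.
\end{enumerate}
\end{theorem}

\begin{pf}
(i) Let $\lambda=r/(16\alpha)$ and $\phi=\alpha^q$. We run two copies of the online method, and denote their current points by $\theta_t$ and $y_t$. At step $t=0,\ldots,T'-1$, draw $w_t$ and let $u=u(\theta_t,w_t)$. If $u=0$, do nothing. Otherwise, draw a label $\ell\in\{-1,0,1\}$ with probabilities $\phi/2$, $1-\phi$ and $\phi/2$. If $\ell\ne0$, pass $\ell u$ to the second copy. If $\ell=0$ and $u^\top(\theta_t-y_t)\ge-\lambda$, pass $u$ to the first copy. At the end, return $\theta_\tau$ for a uniformly drawn $\tau<T'$.

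Let $\sigma$ be the first $t<T'$ with $E(\theta_t)\le\eta/2$, and put $\sigma=T'$ if there is none. The {\it truthful} label is the sign of $u^\top(y_t-\theta^*)$ if $|u^\top(y_t-\theta^*)|>\lambda$, and is zero otherwise. Consider the run in which all labels are truthful. This run is a function of the samples alone. Among its steps before $\sigma$, let $M$ count the violations, $M_0$ the exceptional violations and $m$ the nonzero labels.

Assumption \ref{ass:online} for the second copy gives $\lambda m\le Dm^{1-1/q}$, so $m\le(16\alpha\kappa)^q\le\kappa^q$. By (\ref{eq:margin}), each regular violation with label zero is passed to the first copy and has $u^\top(\theta_t-\theta^*)\ge r$. Each exceptional violation passed to that copy has $u^\top(\theta_t-\theta^*)\ge-2\lambda$. Hence
\[
r(M-M_0-m)-2\lambda M_0\le DM^{1-1/q}\le\frac r4\big(M+(4\kappa)^q\big).
\]
The last inequality follows by considering separately $M\ge(4\kappa)^q$ and $M<(4\kappa)^q$.

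Before $\sigma$ we have $\mu\le2\alpha E(\theta_t)$, so $\mathbb{E}M_0\le2\alpha\,\mathbb{E}M$. Taking expectations above gives $\frac38\mathbb{E}M\le\kappa^q+\frac14(4\kappa)^q$, and thus $\mathbb{E}M\le(4\kappa)^q$. Also $\frac\eta2\mathbb{E}\sigma\le\mathbb{E}M$, so $\mathbb{E}\sigma\le T'/4$. With probability at least $1/2$, the samples are therefore such that $\sigma<T'$ and $M\le4(4\kappa)^q$.

Given such samples, the random labels agree with the truthful ones before $\sigma$ with probability at least
\[
(\phi/2)^m(1-\phi)^M\ge\exp\left(-(16\alpha\kappa)^q\ln\frac2\phi-8\phi(4\kappa)^q\right)
\ge\exp\left(-2q(16\alpha\kappa)^q\ln\frac1\alpha\right).
\]
Finally, $\tau=\sigma$ with probability $1/T'$.

(ii) We use case A of the proof of Theorem \ref{thm:lower}, with $r=\rho/8$. We now take $k$ to be the largest even integer such that $(2k)^{1/q}\le\kappa r$, so that $k>\frac12(\alpha\kappa/24)^q-2$. If $k=0$, the bound is trivial. Otherwise, $\Theta$ is the convex hull of the indicator vectors of $k$-element sets, and its $\ell_q$ diameter is at most $(2k)^{1/q}$. For regular $w$, the whole cube with center $\theta^*$ and half-width $\rho/8$ is feasible, and this cube contains the $\ell_q$ ball. The rest of the argument is unchanged. It bounds the probability of success by $(L+1)\ee^{-\rho s/32}=(L+1)\ee^{-k/64}$, which gives the claim.
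\end{pf}

The generator in (i) can be used in the algorithm of Section \ref{sec:spv} without other changes.

\section{Comparison with other schemes}\label{sec:comparison}

Table \ref{tab} summarizes the Euclidean guarantees. As an illustration, take $\eta=\sqrt\kappa\,\mu$ with $\kappa$ large. The guarantee for convex surrogates does not reach this accuracy. The restart bound has an exponent of order $\kappa^{3/2}$, while the true exponent has order $\kappa$. When $\mu/\eta$ is bounded away from zero, the upper bound is the known one, and Theorem \ref{thm:lower} shows that its exponent has the optimal order. This includes the logarithmic growth as $\mu$ approaches $\eta$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Scheme & Range of $\alpha=\mu/\eta$ & Oracle calls\\
\hline
Convex surrogate & $\alpha=O(1/\kappa)$ & polynomial\\
Restarts (Lemma \ref{lem:large}) & $\alpha\le1/2$ & $\exp(O(\alpha\kappa^2))$\\
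Theorem \ref{thm:spv} & $\alpha\le1/2$ & $\exp(O(\alpha^2\kappa^2))$\\
Any method (Theorem \ref{thm:lower}) & $\alpha\le1/2$ & $\exp(\Omega(\alpha^2\kappa^2))$\\
\hline
\end{tabular}
\caption{Dimension-free bounds, omitting polynomial factors.}\label{tab}
\end{table}

The closest earlier results concern linear classification. There, $w=(x,y)$ with $\|x\|\le1$ and $y\in\{-1,1\}$, and Theorem \ref{thm:spv} takes the following form.

\begin{corollary}\label{cor:halfspace}
Let $\gamma\in(0,1)$ and $0<\mu<\eta<1$. Suppose that some $\theta^*$ with $\|\theta^*\|\le1$ satisfies $\PW\{y\,x^\top\theta^*<\gamma\}\le\mu$. Then, with probability at least $1-\delta$, a vector $\hat\theta$ with $\PW\{y\,x^\top\hat\theta\le0\}\le\eta$ is found using
\[
\exp\left(\frac{1024\,h}{\gamma^2}\right){\rm poly}\left(\nt,\frac1\gamma,\frac1{\eta-\mu},\ln\frac2\delta\right)
\]
real arithmetic operations and random draws.
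\end{corollary}

\begin{pf}
Let $\Theta$ be the unit ball and $C(w)=\{\theta:y\,x^\top\theta\ge\gamma/2\}$. At a violated point, the oracle returns $-yx/\|x\|$, or a fixed unit vector if $x=0$. Assumption \ref{ass:margin} holds with $r=\gamma/2$, so Theorem \ref{thm:spv} applies with $\kappa=4/\gamma$.
\end{pf}

For an approximation ratio $A=\eta/\mu\ge2$, the exponent is $O(1/(A\gamma)^2)$. The proper learner of \cite{DKM19} has this exponent multiplied by logarithmic factors. Their removal gives polynomial time for $A$ of order $1/(\gamma\sqrt{\ln(1/\gamma)})$. To our knowledge, this ratio had been reached in polynomial time only by learners whose output is not a halfspace \cite{LS11,BS12}.

\begin{remark}
{\rm Theorem \ref{thm:lower} is unconditional, but it concerns black-box access, and its constraints have exponentially many affine pieces. It does not exclude faster methods that exploit an explicit description of the constraints. For halfspaces and constant $A$, a conditional lower bound of $2^{(1/\gamma)^{2-o(1)}}$ on the running time is proved in \cite{DKM19}.}
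\end{remark}

\section{Conclusions}

We have determined, up to an absolute constant in the exponent and polynomial factors, the dimension-free oracle complexity of uncertain convex feasibility under a Euclidean margin that may fail with probability $\mu$. For $\kappa\ge256$ and $\eta\le1/2$, the exponent has order $\kappa^2\ln(\eta^2/(\eta^2-\mu^2))$. It is attained by an SPV algorithm whose candidates come from a stochastic gradient iteration, with random discarding when $\mu/\eta$ is small.

We have not optimized the constants, and those in the two bounds are far apart. It remains open whether the factor $\ln(\eta/\mu)$ is needed outside the Euclidean case, and whether the exponent $(\kappa\mu/\eta)^2$ is necessary for explicitly given linear matrix inequalities.

\appendix
\section{Appendix: Auxiliary properties}

\begin{property}\label{prop:overshoot}
If $\zeta$ is a standard Gaussian variable and $x\ge-1/16$, then
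$\mathbb{E}\max\{\zeta-x,0\}\le2\Pr\{\zeta\ge x\}$.
\end{property}

\begin{pf}
For $v\ge x$ and $y\ge0$ we have $\ee^{-(v+y)^2/2}\le\ee^{-v^2/2}\ee^{y/16-y^2/2}$. Integration over $v\ge x$ gives $\Pr\{\zeta\ge x+y\}\le\ee^{y/16-y^2/2}\Pr\{\zeta\ge x\}$. We now integrate over $y\ge0$ and use
\[
\int_0^\infty\ee^{y/16-y^2/2}\,{\rm d}y\le\ee^{1/512}\left(\frac1{16}+\int_0^\infty\ee^{-v^2/2}\,{\rm d}v\right)<2.
\]
\end{pf}

\begin{property}\label{prop:tail}
If $X$ is binomial or hypergeometric with mean $m$, then
$\Pr\{X\le(1-x)m\}\le\exp(-x^2m/2)$ for every $x\in(0,1)$.
\end{property}

For the binomial distribution, this is the multiplicative Chernoff bound. Its proof uses only the moment generating function, so it carries over to sampling without replacement by \cite[Theorem 4]{Hoeffding63}.

\end{document}
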